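# An adjusted kurtosis coefficient and the linear discriminant functions of several populations

Claude

*Autonomous unpublished manuscript*

## Abstract

For two equiprobable normal populations with a common covariance matrix, the projection with minimum kurtosis is known to be Fisher's discriminant function. We extend this property to $p$ normal populations with a common unknown covariance matrix, arbitrary probabilities, and means spanning an affine space of dimension $r$. We adjust the kurtosis coefficient using only the first four moments of the mixture. If $p\le\max(r+1,2r-2)$, the successive minimizers of the adjusted coefficient are exactly Fisher's discriminant directions, in their order. For affinely independent means, the adjustment reduces to a convex problem and a matrix square root whenever $p\ge4$ or all the probabilities are below $1/2$. We also find, for data of dimension at least two, the largest number of populations for which four moments always determine the discriminant directions. It is $2,3,5$ for $r=1,2,3$, and $2r-2$ for $r\ge4$.

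*Keywords:* Classification; Kurtosis coefficient; Normal mixtures; Projection pursuit; Skewness

## 1. Introduction

Given $p$ normal populations $N(\mu_i,V)$ with between groups matrix $B$, the linear discriminant functions are the projections onto the eigenvectors of $V^{-1}B$ with positive eigenvalues. The first one maximizes the ratio of between groups to within groups variance, and for $p=2$ its direction is $V^{-1}(\mu_1-\mu_2)$ (Fisher, 1936). Peña and Prieto (2000) proved that, for two equiprobable populations, this direction minimizes the kurtosis coefficient of the projected mixture. It can therefore be found without observing the labels.

For two populations the theory has since been completed. Unequal probabilities were treated by Peña and Prieto (2001) with the kurtosis and by Loperfido (2013) with the skewness, and Radojičić et al. (2021) combined both coefficients in an index valid for all probabilities. For more populations, Tyler et al. (2009), Peña et al. (2010) and Becquart et al. (2024) obtain the discriminant space from a pair of scatter matrices, under a condition on their eigenvalues. These results give the space, but not the discriminant functions within it.

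The discriminant functions can also be obtained by identifying $V$. Moments up to order $2p$ are sufficient, and over the class of all mixtures of $p$ populations they are necessary (Lindsay, 1989; Bui, 2026; see Do and Dao, 2026, for the span of the means). For generic parameters, Agostini et al. (2021) decided when three moments leave finitely many solutions, and they solved the case $p=2$ from four moments. For linearly independent means, Hsu and Kakade (2013) recover spherical populations from three moments, and Goyal et al. (2014) allow for additional unknown normal noise by using the characteristic function. For five or more affinely independent means, uniqueness can also be deduced from the theorem of Kruskal (1977) applied to the third cumulants.

In this note we show that an adjusted kurtosis coefficient, built from four moments, yields all the discriminant functions whenever $p\le\max(r+1,2r-2)$, where $r$ is the dimension of the affine span of the means. The probabilities are arbitrary, and the means need not be well separated or in general position. For two equiprobable populations the adjustment vanishes, and we recover the theorem of Peña and Prieto (2000). We then show that no method based on four moments can handle more populations, except for exactly one more when $r=3$. All the results concern population moments.

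## 2. The model

Let $x\in\mathbb R^d$ be a mixture of $p\ge2$ populations $N(\mu_i,V)$ with distinct means, probabilities $\alpha_i>0$ and $V$ positive definite. We center $x$, so that $\sum_i\alpha_i\mu_i=0$. Then $x=y+\varepsilon$, where $y$ equals $\mu_i$ with probability $\alpha_i$ and $\varepsilon\sim N(0,V)$ is independent of $y$. Put
$$B=E(yy'),\qquad \Sigma=E(xx')=V+B,\qquad \rho(u)=\frac{u'Bu}{u'\Sigma u}.$$
Let $L$ be the range of $B$ and $r=\dim L$. We have $p\ge r+1$, with equality exactly when the means are affinely independent. The matrices $V^{-1}B$ and $\Sigma^{-1}B$ have the same eigenvectors in the same order, so the discriminant directions are the successive maximizers of $\rho$.

If $\beta(u)$ is the kurtosis coefficient of the projected means, that of $u'x$ is
$$k(u)=3+(\beta(u)-3)\rho(u)^2 .$$
For two equiprobable populations $\beta\equiv1$, which explains the theorem of Peña and Prieto. In general $\beta$ depends on $u$, and no function of the skewness and kurtosis of $u'x$ alone can single out the first discriminant direction. For example, take $V=I$ and, before centering, the means $(-\sqrt3,0,0)$, $(0,1,0)$, $(\sqrt3,0,0)$ with probabilities $1/6$, $2/3$, $1/6$. The first discriminant function is $x_1$. It has skewness $0$ and kurtosis $3$, as does the pure noise variable $x_3$.

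We will therefore use joint cumulants. For a symmetric matrix $A$ and a vector $v$, define
$$t(A)=E[(x'Ax)x],\qquad T(v)=E[(v'x)xx'],$$
$$K(A)=E[(x'Ax)xx']-\operatorname{tr}(A\Sigma)\Sigma-2\Sigma A\Sigma .$$
These are contractions of the symmetric arrays $\kappa_{ijl}$ and $\kappa_{ijlm}$ of third and fourth cumulants; the $K(A)$ are the cumulant matrices of Cardoso and Souloumiac (1993). As $\varepsilon$ is normal, they do not change if $(x,\Sigma)$ is replaced by $(y,B)$. Let $L_0\subseteq L$ be the span of all the vectors $t(A)$ and all the columns of the matrices $K(A)$.

For a positive semidefinite matrix $S$, with Moore–Penrose inverse $S^+$, consider the quadratic form in $A$
$$R_S(A)=\operatorname{tr}(AK(A))+2\operatorname{tr}(ASAS)-t(A)'S^+t(A). \tag{1}$$
For a standardized scalar variable, $R_1\ge0$ is the inequality of Pearson (1916) between kurtosis and squared skewness. For a standardized vector, $R_I(I)\ge0$ is the inequality of Móri et al. (1993).

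We call $S$ *admissible* if its range is $L_0$ and $R_S$ is positive semidefinite. Let $S_*$ be an admissible matrix for which $R_S$ has the least rank. This is a multivariate form of the idea of Lindsay (1989), who removes normal variance until a moment matrix becomes singular. The *adjusted kurtosis coefficient* is
$$k_*(u)=k(u)-\frac{t(uu')'S_*^+\,t(uu')+R_{S_*}(uu')}{(u'\Sigma u)^2}. \tag{2}$$
Its definition uses only the first four moments of $x$, and requires neither $p$ nor $r$. By (1), $k_*(u)=3-2(u'S_*u/u'\Sigma u)^2$, so what has to be proved is that $S_*$ exists, is unique and equals $B$.

## 3. A property of the adjusted kurtosis coefficient

**Lemma 1.** *The form $R_B$ is positive semidefinite, with rank at most $p-r-1$. We have $R_B(A)=0$ if and only if*
$$y'Ay=\operatorname{tr}(AB)+t(A)'B^+y\quad\text{almost surely}. \tag{3}$$
*If $p=r+1$, then (3) holds for every $A$, and*
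$$K(A)=-2BAB\quad\text{whenever } t(A)=0. \tag{4}$$

**Proof.** We have $\operatorname{tr}(AK(A))+2\operatorname{tr}(ABAB)=\operatorname{Var}(y'Ay)$ and $t(A)=\operatorname{Cov}(y,y'Ay)$. Hence $R_B(A)$ is the residual variance in the linear regression of $y'Ay$ on $y$, and the right side of (3) is the fitted value. The residual is linear in $A$. It belongs to the space of functions on the $p$ means that are orthogonal to the affine functions, which has dimension $p-r-1$. Finally,
$$K(A)=E[(y'Ay-\operatorname{tr}(AB))yy']-2BAB,$$
so (3) implies (4). $\square$

**Lemma 2.** *If $p\le2r$, then $L_0=L$.*

**Proof.** Otherwise, take a nonzero $u\in L$ orthogonal to $L_0$. Every third or fourth cumulant having $u'x$ among its arguments vanishes. For nonzero $v\in L$, the matrix $A=uv'+vu'$ therefore satisfies $t(A)=0$ and $K(A)=0$, so that $R_B(A)=2\operatorname{tr}(ABAB)>0$. Thus $R_B$ has rank at least $r$, and Lemma 1 gives $p\ge2r+1$. $\square$

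The next lemma is the main step.

**Lemma 3.** *Let $S\ne B$ be positive semidefinite with range $L$. Then one of the forms $R_S-R_B$ and $R_B-R_S$ is positive definite on a subspace of dimension $\max(1,r-2)$. If $r=3$, this dimension can be taken to be $2$, unless the eigenvalues of $B^+S$ on $L$ are $\lambda_1>1>\lambda_2$ and $\lambda_3=1$.*

**Proof.** Both forms depend only on the restriction of $A$ to $L$, and are invariant under linear changes of coordinates. We may thus assume that $d=r$, $B=I$ and $S=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Then
$$Q(A)=R_S(A)-R_B(A)=2\sum_{i,j}(\lambda_i\lambda_j-1)A_{ij}^2+\sum_l(1-\lambda_l^{-1})\,t_l(A)^2. \tag{5}$$
Let $I_+$, $I_-$ and $I_0$ be the sets of indices with $\lambda_i>1$, $\lambda_i<1$ and $\lambda_i=1$, and let $a$, $b$, $c$ be their sizes. The argument will use only that $B$ and $S$ are positive definite. We may therefore interchange them, which replaces each $\lambda_i$ by $1/\lambda_i$, and assume that $a\ge b$. As $S\ne B$, we have $a\ge1$.

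Put $E_{ij}=e_ie_j'+e_je_i'$, and let $P$ be the span of the $E_{ij}$ with $i\in I_+$ and $j\in I_+\cup I_0$. For a space $W$ of symmetric matrices, write
$$W^\circ=\{A\in W:\ t_l(A)=0\text{ for all } l\in I_-\}.$$
By (5), $Q$ is positive definite on $P^\circ$, which has dimension at least
$$n=\tfrac12a(a+1)+ac-b .$$
Direct calculation gives
$$n-(r-2)=(a-1)c+2(a-b)+\tfrac12(a-1)(a-4), \tag{6}$$
and the last term is at least $-1$.

We will also use the following observation.

(E) *Let $E=E_{ij}\notin P$. Suppose that $\lambda_i\lambda_j>1$, or that $\lambda_i\lambda_j=1$ and $t_l(E)\ne0$ for some $l\in I_+\cup I_-$. Then $Q$ is positive definite on $(P+\mathbb RE)^\circ$, which has dimension at least $n+1$.*

Indeed, every term of (5) is nonnegative on this space. In the first case, the first sum is positive for $A\neq0$. In the second case, $Q(A)=0$ forces $A$ to be a multiple of $E$ with $t_l(A)=0$ for all $l\in I_+\cup I_-$, so that $A=0$.

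We now distinguish three cases.

*Case $a>b$.* Here $n\ge1$, and (6) gives $n\ge r-1$.

*Case $a=b$, $c\ge1$.* The right side of (6) equals $(a-1)(c+a/2-2)\ge0$, so $n\ge r-2\ge1$.

*Case $a=b$, $c=0$.* We show that dimension $n+1$ is attained. If $\lambda_i\lambda_j\ne1$ for some $i\in I_+$ and $j\in I_-$, we may interchange $B$ and $S$ so that this product exceeds $1$, and apply (E). Suppose then that all these products equal $1$. If $\kappa_{ilj}\ne0$ for some $i,l\in I_+$ and $j\in I_-$, then $t_l(E_{ij})\ne0$, and (E) applies again. If all these cumulants vanish, then $P^\circ=P$, which has dimension $n+b\ge n+1$. Finally, $n+1=1+a(a-1)/2\ge1$ and $n+1-(r-2)=(a-2)(a-3)/2\ge0$.

If $r=3$, then either $a>b$ and $n\ge2$, or $a=b=c=1$. This proves the last statement. $\square$

**Theorem 1.** *Let $x$ be a mixture of $p$ normal populations with a common covariance matrix and arbitrary positive probabilities, whose means span an affine space of dimension $r$. If $p\le\max(r+1,2r-2)$, then $S_*$ exists, is unique and equals $B$, and*
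$$k_*(u)=3-2\rho(u)^2 .$$
*Consequently, the directions which minimize $k_*$ are the eigenvectors of $V^{-1}B$ for its largest eigenvalue. Minimizing $k_*$ successively, subject to $u'\Sigma u_j=0$ for the directions $u_j$ already found, gives the $r$ discriminant directions in their order.*

**Proof.** Since $p\le2r$, Lemmas 1 and 2 show that $B$ is admissible and that $R_B$ has rank at most $\max(0,r-3)$. Suppose that $S\ne B$ is admissible and that $\operatorname{rank}R_S\le\operatorname{rank}R_B$. If a difference of two positive semidefinite forms is positive definite on a subspace, so is the first of them. By Lemma 3, one of $R_S$ and $R_B$ then has rank at least $\max(1,r-2)$, a contradiction. Hence $S_*=B$. The formula for $k_*$ follows from (1) and (2). As $\rho\ge0$, minimizing $k_*$ is the same as maximizing $\rho$. $\square$

For two equiprobable populations, $t=0$ and $R_B=0$. Then $k_*=k$, and Theorem 1 is the theorem of Peña and Prieto (2000).

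For affinely independent means, $S_*$ is the unique admissible solution of $R_S=0$, and (2) subtracts only a squared skewness from the kurtosis. The next result computes $S_*$ without a search over ranks. It rests on (4): in coordinates in which the skewness vector $E(\|x\|^2x)$ vanishes, the kurtosis matrix $K(I)$ equals $-2B^2$.

**Theorem 2.** *Suppose that the means are affinely independent.*

(a) *Assume that $\alpha_i<1/2$ for all $i$, or that $p=2$ and $\alpha_1=1/2$. Among the positive definite matrices $\Sigma+T(v)$, $v\in\mathbb R^d$, exactly one, $G$, has the largest determinant, and*
$$B=G^{1/2}\left(-\tfrac12G^{-1/2}K(G^{-1})G^{-1/2}\right)^{1/2}G^{1/2}.$$

(b) *Assume that $p\ge4$, with arbitrary probabilities, and replace $x$ by its coordinates in an orthonormal basis of $L_0$. The linear equations*
$$2AX+YK(A)=0\quad\text{for all symmetric }A\text{ with }t(A)=0$$
*have a solution with $X$ and $Y$ symmetric and positive definite. For every such solution,*
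$$B=Y^{-1/2}\left(Y^{1/2}XY^{1/2}\right)^{1/2}Y^{-1/2}.$$

**Proof.** By affine independence, there are vectors $w_i$ such that $w_i'y=1_{\{y=\mu_i\}}-\alpha_i$. Writing $m_i=v'\mu_i$ and using $\sum_i\alpha_im_i=0$, we obtain
$$w_i'T(v)w_i=\alpha_i(1-2\alpha_i)m_i,\qquad w_i'T(v)w_j=-\alpha_i\alpha_j(m_i+m_j)\quad(i\ne j). \tag{7}$$
The second identity shows that
$$\text{if }p\ge3,\text{ then }T(v)\ne0\text{ for every nonzero }v\in L. \tag{8}$$

(a) We first show that $T(v)$ is positive semidefinite only if it is zero. For two equiprobable populations, $T\equiv0$. If all $\alpha_i<1/2$ and $T(v)$ is positive semidefinite, (7) gives $m_i\ge0$ for all $i$. Hence all the $m_i$ vanish, and $T(v)=0$.

It follows that the closed convex set of positive semidefinite matrices $\Sigma+T(v)$ contains no ray, so it is compact. It contains $\Sigma$, and $\log\det$ is strictly concave, so there is a unique maximizer $G$, which is positive definite. The first-order condition is
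$$0=\operatorname{tr}(G^{-1}T(v))=v't(G^{-1})\quad\text{for all }v .$$
By (4), $-\frac12G^{-1/2}K(G^{-1})G^{-1/2}=(G^{-1/2}BG^{-1/2})^2$, and the formula follows.

(b) By Lemma 2 we now have $d=r\ge3$. By (4), the equations read $AX=YBAB$, and $X=B$, $Y=B^{-1}$ is a solution. It suffices to prove that every symmetric solution satisfies $X=BYB$.

Replacing $x$, $A$, $X$, $Y$ by $B^{-1/2}x$, $B^{1/2}AB^{1/2}$, $B^{-1/2}XB^{-1/2}$, $B^{1/2}YB^{1/2}$, we may assume that $B=I$. Then $AX=YA$ and, transposing, $XA=AY$. Thus $H=X-Y$ satisfies $AH+HA=0$ for all $A\in\ker t$.

Suppose that $H\ne0$. Rotate so that $H$ is diagonal, with $a$ positive, $b$ negative and $c$ zero entries $h_i$. Every $A\in\ker t$ has $A_{ij}=0$ whenever $h_i+h_j\ne0$. Since $\ker t$ has codimension at most $r$,
$$\tfrac12a(a+1)+\tfrac12b(b+1)+(a+b)c\le a+b+c .$$
As $r\ge3$, this forces $a+b=1$, say $h_1\ne0$. Comparing dimensions, $\ker t=\{A:Ae_1=0\}$. Therefore $\kappa_{ijl}=0$ whenever $i,j\ge2$, so $T(e_2)$ and $T(e_3)$ are both multiples of $e_1e_1'$. This contradicts (8). $\square$

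For affinely independent means, the whole classification rule follows by the usual eigenvector argument for recovering atoms from moments (compare Lindsay and Basak, 1993; Hsu and Kakade, 2013).

**Corollary 1.** *If the means are affinely independent, the first four moments determine all the $\mu_i$ and $\alpha_i$, and hence all the pairwise discriminant directions $V^{-1}(\mu_i-\mu_j)$.*

**Proof.** Theorem 1 gives $B$ and $V=\Sigma-B$. Since (3) holds for all $A$, we have $\mu_i\mu_i'=B+T(B^+\mu_i)$. Multiplying by $v$, we see that $(1,\mu_i)$ is an eigenvector, with eigenvalue $v'\mu_i$, of the map
$$(s,m)\mapsto\left(v'm,\ sBv+T(v)B^+m\right)$$
on $\mathbb R\times L$. These $p$ vectors form a basis, and the eigenvalues are distinct for almost every $v$. This determines the means. The probabilities solve $\sum_i\alpha_i(1,\mu_i)=(1,0)$. $\square$

Normality can also be relaxed, with no lower bound on the kurtosis of the populations.

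**Corollary 2.** *Let $x$ be a mixture of $p$ ellipsoidal populations, $3\le p\le d$, with affinely independent means, the same covariance matrix $V$ and finite fourth moments. Their radial distributions may be unknown and different. Then the first four moments of $x$ determine $V$, $B$ and the discriminant directions.*

**Proof.** Let $k_0$ be the average, with weights $\alpha_i$, of the univariate kurtosis coefficients of the populations. The third cumulants are those of the normal case, and $K(A)$ gains the term
$$(k_0/3-1)\left(\operatorname{tr}(AV)V+2VAV\right).$$
By (8), the vectors $t(A)$ span $L$. Since $d>r$, we can choose $w$ orthogonal to them with $w'\Sigma w=1$. Then $Bw=0$, $k(w)=k_0$ and
$$K(ww')=(k_0/3-1)(V+2\Sigma ww'\Sigma).$$
If $k_0\ne3$, this equation gives $V$. If $k_0=3$, the first four moments are those of the normal mixture, and Theorem 1 applies. $\square$

## 4. The largest number of populations

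We return to normal populations. Define
$$N(1)=2,\qquad N(2)=3,\qquad N(3)=5,\qquad N(r)=2r-2\quad(r\ge4).$$
This is the bound of Theorem 1, except when $r=3$. That case needs a separate argument.

**Lemma 4.** *Let $y$ and $\tilde y$ be centered random vectors in $\mathbb R^3$, each taking at most five values, with nonsingular covariance matrices $B$ and $\tilde B$. If they have the same third and fourth cumulants, then $B=\tilde B$.*

**Proof.** Suppose that $B\ne\tilde B$. By Lemma 1, $R_B=\ell^2$ and $R_{\tilde B}=\tilde\ell^2$ for some linear forms $\ell$ and $\tilde\ell$. So neither $Q=\tilde\ell^2-\ell^2$ nor $-Q$ is positive definite on a plane. By Lemma 3, we may assume that $B=I$ and $\tilde B=\operatorname{diag}(\lambda_1,\lambda_2,1)$, with $\lambda_1>1>\lambda_2$.

In the notation of that proof, $P$ is spanned by $E_{11}$ and $E_{13}$, and $n=1$. Observation (E), applied to $E_{12}$ before and after interchanging $B$ and $\tilde B$, gives $\lambda_1\lambda_2=1$. Applied to $E_{12}$ and $E_{33}$, it then gives
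$$\kappa_{112}=\kappa_{122}=\kappa_{133}=\kappa_{233}=0 .$$
Moreover $P^\circ\ne P$, so $\kappa_{123}\ne0$.

By (5), $E_{12}$ and $E_{33}$ lie in the kernel of the bilinear form of $Q$. Since $n=1$ also after the interchange, $Q$ takes both signs. Thus $\ell$ and $\tilde\ell$ are linearly independent, and both vanish on this kernel. By (3),
$$y_1y_2=\kappa_{123}\,y_3,\qquad y_3^2=1+\kappa_{333}\,y_3,$$
and the same equations hold for $\tilde y$.

Hence $y_3$ and $\tilde y_3$ take the same two nonzero values $z_1,z_2$, with the same probabilities $\pi_1,\pi_2$. The indicator of $\{y_3=z_j\}$ is $\pi_j(1+z_jy_3)$. Conditionally on this event, $y_i$ ($i=1,2$) therefore has mean zero, and its second and third moments are
$$s_{ij}=B_{ii}+z_j\kappa_{ii3},\qquad g_{ij}=\kappa_{iii}+z_j\kappa_{iii3}.$$
Its conditional fourth cumulants $q_{ij}$ satisfy
$$\pi_1q_{i1}+\pi_2q_{i2}=\kappa_{iiii}-3\kappa_{ii3}^2. \tag{9}$$
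The same formulas hold for $\tilde y$. In particular, $\tilde g_{ij}=g_{ij}$, $\tilde s_{1j}>s_{1j}$ and $\tilde s_{2j}<s_{2j}$.

Given $y_3=z_j$, the vector $(y_1,y_2)$ is centered and lies on the hyperbola $y_1y_2=h_j$, where $h_j=\kappa_{123}z_j\ne0$. It takes two or three values, and three for at most one $j$.

If it takes two values, they are opposite and equally likely. Then $g_{1j}=0$ and $q_{1j}=-2s_{1j}^2$.

If it takes three values, they are not collinear. Then $\Delta_j=s_{1j}s_{2j}-h_j^2>0$, and $y_1^2$ is conditionally an affine function of $(y_1,y_2)$. Its conditional covariances with $y_1$ and $y_2$ are $g_{1j}$ and $0$. Computing its conditional variance gives
$$q_{1j}=-2s_{1j}^2+g_{1j}^2\,s_{2j}/\Delta_j .$$
Here $g_{1j}\ne0$, because $y_1$ takes three distinct values and so $y_1^2$ is not constant.

Thus $y$ and $\tilde y$ have three values for the same $j$, if any. We may assume that $\tilde\Delta_j\ge\Delta_j$ for that $j$. Otherwise we interchange $y$ with $\tilde y$ and the first coordinate with the second, which preserves the inequalities between the $s_{ij}$ and $\tilde s_{ij}$. The two formulas for $q_{1j}$ now give $\tilde q_{1j}<q_{1j}$ for $j=1,2$. This contradicts (9), whose right side is the same for both vectors. $\square$

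**Theorem 3.** *Consider normal mixtures in $\mathbb R^d$, each having a covariance matrix common to its populations.*

(a) *Suppose that two mixtures have at most $N(r)$ populations each, and that the means of one of them span an affine space of dimension $r$. If they have the same moments up to order four, then they have the same $B$, the same $V$ and the same discriminant directions.*

(b) *For every $r\ge1$ and $d\ge\max(r,2)$, there are two mixtures with the same moments up to order four, each with $N(r)+1$ populations whose means span dimension $r$, such that the first discriminant direction of one is unique and is not a discriminant direction of the other.*

**Proof.** (a) Mark the second mixture with tildes. Since $N(r)\le2r$, Lemma 2 gives $L=L_0\subseteq\tilde L$. Then $\tilde p\le2r\le2\tilde r$, so $\tilde L=L_0$ as well. For $r\ne3$, Theorem 1 applies to both mixtures and gives $B=S_*=\tilde B$. For $r=3$, apply Lemma 4 in $L$. In both cases $V=\Sigma-B=\tilde V$.

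(b) We first construct a centered vector $y$ with $N(r)+1$ values spanning dimension $r$, such that $B_{11}\ne B_{22}$, while its third and fourth cumulants are invariant under the transposition $\Pi$ of the first two coordinates. Unused coordinates are set to zero.

For $r=1$, take the Gauss–Hermite values $0$ and $\pm\sqrt3e_1$, with probabilities $2/3$, $1/6$, $1/6$. All the third and fourth cumulants vanish.

For $r\ge2$, let $y=(\xi,\zeta)$. Here $\zeta$ is centered and takes $r-1$ affinely independent values $\zeta_j\in\mathbb R^{r-2}$ with probabilities $\pi_j$. Given $\zeta=\zeta_j$, the vector $\xi\in\mathbb R^2$ has a centrally symmetric law $F_j$ with covariance matrix $C_j$. Let $q_j(\theta)$ be the fourth cumulant of $\theta'\xi$ under $F_j$. We require that

- $(C_j)_{11}-(C_j)_{22}=\delta\ne0$ does not depend on $j$, and
- $\sum_j\pi_jq_j(\theta)$ is symmetric in $\theta_1$ and $\theta_2$.

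Then $B_{11}-B_{22}=\delta$. Also, up to terms of degree five or more in $(\theta,\eta)$,
$$e^{-\delta\theta_1^2/2}\,E\,e^{\theta'\xi+\eta'\zeta}=\sum_j\pi_j\exp\!\left(\eta'\zeta_j+\tfrac12\theta'C_j\theta-\tfrac12\delta\theta_1^2\right)+\frac1{24}\sum_j\pi_jq_j(\theta).$$
The right side is symmetric in $\theta_1$ and $\theta_2$. Taking logarithms gives the invariance of the third and fourth cumulants. The following choices meet both requirements.

*For $r=2$,* let $F_1$ give probability $1/5$ to each of $\pm6^{1/4}e_1$ and $3/10$ to each of $\pm e_2$. Then $\delta=(2\sqrt6-3)/5$. The polynomial $q_1$ is even in each variable, and $\theta_1^4$ and $\theta_2^4$ both have coefficient $-12/25$.

*For $r=3$,* let $\pi_1=4/7$ and $\pi_2=3/7$. Let $F_1$ give probability $1/6$ to each of $\pm\sqrt6e_1$ and $1/3$ to each of $\pm\sqrt{3/2}\,e_2$, and let $F_2$ be uniform on $\pm e_1$. Then $\delta=1$ and
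$$\sum_j\pi_jq_j=-\tfrac67\left(\theta_1^4+8\theta_1^2\theta_2^2+\theta_2^4\right).$$

*For $r\ge4$,* let the $\pi_j$ be equal. Let $F_1$ be uniform on $\pm(\sqrt2,1)$ and $F_2$ uniform on $\pm(\sqrt2,-1)$. Let $F_3$ give probability $1/(4r+14)$ to each of $\pm\sqrt{2r+7}\,e_1$, and the rest to $0$. Let the other $r-4$ laws be uniform on $\pm e_1$. Then $\delta=1$, $q_3=(2r+4)\theta_1^4$, and
$$\sum_jq_j=-4\left(\theta_1^4+12\theta_1^2\theta_2^2+\theta_2^4\right).$$

These vectors take $4$, $6$ and $2r-1$ values respectively, and the values span $\mathbb R^r$.

Now put $\tilde y=\Pi y$, $\tilde B=\Pi B\Pi$ and $u=e_1+e_2$. We have $u'Bu=u'\tilde Bu>0$ and $Bu\ne\tilde Bu$, so $\tilde Bu$ is not a multiple of $Bu$. For $\gamma,M>0$, the matrix
$$V=\gamma\left(\frac{Buu'B}{u'Bu}+M\Big(I-\frac{uu'}{u'u}\Big)\right)$$
is positive definite, and $V^{-1}Bu=u/\gamma$. The remaining eigenvectors of $V^{-1}B$ may be taken in the hyperplane $v'Bu=0$. On this hyperplane, $v'Bv/v'Vv<1/\gamma$ once $M$ is large enough, whatever the value of $\gamma$. Fix such an $M$, and take $\gamma$ so large that $\tilde V=V+B-\tilde B$ is positive definite.

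Add independent $N(0,V)$ noise to $y$ and $N(0,\tilde V)$ noise to $\tilde y$. The two mixtures have the same cumulants up to order four. For the first, $u$ is the unique first discriminant direction. Since $\Sigma u=(1+\gamma)Bu$, the vector $u$ is not an eigenvector of $\Sigma^{-1}\tilde B$, so it is not a discriminant direction of the second. $\square$
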